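# A SHORT PROOF OF THE LEARNING BOUND FOR ADAPTIVE DIFFUSION WITH COMPRESSED COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carpentiero, Matta, and Sayed bounded the transient and steady-state mean-square deviation of the ACTC (Adapt-Compress-Then-Combine) diffusion strategy. We give a short proof of their theorem in their setting: strongly connected directed graphs, left-stochastic policies, smooth costs with a strongly convex weighted sum, unbiased compressors randomized independently by the agents, and small step-sizes. We measure disagreement by the energy of the increments that plain averaging would still have to transmit. An exact identity for this energy reduces the analysis to two scalar recursions. The proof covers the whole original range of the stability parameter. It also gives a slightly stronger bound, with one transient term and an explicit compression loss that is linear in the compression factor.

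***Index Terms***— Distributed optimization, diffusion strategies, differential quantization, mean-square stability, Lyapunov functions.

## 1. INTRODUCTION AND RELATED WORK

Diffusion strategies allow a network of agents to minimize a common cost from streaming data, using only local exchanges [4, 5]. When the links have limited capacity, these exchanges must be compressed. Unbiased randomized quantizers [6] and the encoding of differences between successive iterates [7] are two standard tools for this purpose.

The ACTC strategy of Carpentiero, Matta, and Sayed [1] uses both. Their main theorem bounds the mean-square deviation of every agent at every time, over directed graphs and without convexity of the individual costs. The difficulty is a feedback loop: disagreement among the agents enlarges the compression errors, and these errors create new disagreement. The only earlier proof we know is in the companion article [2]. It transforms the network coordinates using the Jordan form of the combination matrix, and proceeds through several intermediate results in the appendices.

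Later works address neighboring questions. The steady state of ACTC is characterized more finely in [3], for linear regression. A related strategy under subspace constraints is shown in [8] to have steady-state error of the order of the step-size, again through Jordan coordinates. Compressed exact diffusion and compressed LMS tracking, which follow different recursions, are studied in [9] and [10].

Our contribution is a proof of the theorem of [1] built on one choice of seminorm. In one averaging step, the square of this seminorm drops by at least the squared length of the increment. The increment is also what gets compressed, so this drop pays directly for the compression error. The stochastic analysis then involves two scalar sequences, with no change of coordinates and no matrix recursion. The Jordan form is used only in a final deterministic step, because the statement in [1] is phrased in terms of it. Beyond elementary calculus and linear algebra, we use only the Perron–Frobenius theorem.

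Several ingredients are borrowed. The split into centroid and disagreement follows [2, 4, 5]. Adding a multiple of the disagreement to the centroid error is a standard device; see [11] for a recent instance. Our seminorm is an instance of the classical series solution of a discrete Lyapunov equation [12]. Quadratic Lyapunov functions and small-gain conditions for consensus under multiplicative noise appear in [13, 14]. The comparison matrix in Sec. 5.4 is taken from the statement in [1].

**Notation**. Random quantities are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces, $\rho(\cdot)$ is the spectral radius, $\mathbb{1}$ is the all-ones vector, and $\preceq$ is entrywise inequality. Dropping the agent index denotes stacking, as in $x=\mathrm{col}\{x_1,\dots,x_N\}$. We write $O(f)$ for a quantity bounded in modulus by a constant times $f$ for all small $\mu$. Constants never depend on the step-size $\mu$ or the time $i$.

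## 2. MODEL AND ASSUMPTIONS

There are $N\ge2$ agents. Agent $k$ has a cost $J_k:\mathbb{R}^M\to\mathbb{R}$ and a step-size $\mu_k=\mu\alpha_k$, where the $\alpha_k>0$ are fixed and $\max_k\alpha_k=1$. It gives weight $a_{\ell k}$ to agent $\ell$, and $A=[a_{\ell k}]$.

**Assumption 1** (Smoothness)**.** *Each $J_k$ is twice differentiable, with $\nabla^2J_k(w)\le\eta_kI_M$ for all $w$ and some $\eta_k>0$.* □

**Assumption 2** (Strongly-Connected Network)**.** *The matrix $A$ is irreducible and has a positive diagonal entry.* □

**Assumption 3** (Left-Stochastic Policy)**.** *The entries of $A$ are nonnegative, and each column sums to one.* □

By the Perron–Frobenius theorem [15, Ch. 8], the eigenvalue $1$ of $A$ is simple and has a positive eigenvector $\pi$ with $\mathbb{1}^\top\pi=1$. Moreover, $A^t\to\pi\mathbb{1}^\top$, and the largest modulus among the other eigenvalues is $|\lambda_2|=\rho(A-\pi\mathbb{1}^\top)<1$. The global cost is

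$$J(w)=\sum_{k=1}^Np_kJ_k(w),\qquad p_k=\alpha_k\pi_k. \tag{1}$$

**Assumption 4** (Global Strong Convexity)**.** *There is $\nu>0$ with $\nabla^2J(w)\ge\nu I_M$ for all $w$.* □

We denote the minimizer of $J$ by $w^\star$.

## 3. ACTC DIFFUSION STRATEGY

Fix a stability parameter $\zeta\in(0,1]$ and initial states $\boldsymbol q_{k,0}$ with finite second moments, and set $\boldsymbol w_{k,0}=\sum_\ell a_{\ell k}\boldsymbol q_{\ell,0}$. For $i>0$, the ACTC recursion is

$$\begin{cases}\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu_k\widehat{\nabla J}_k(\boldsymbol w_{k,i-1})&\text{[Adapt]}\\ \boldsymbol q_{k,i}=\boldsymbol q_{k,i-1}+\zeta\,\boldsymbol Q_k(\boldsymbol\psi_{k,i}-\boldsymbol q_{k,i-1})&\text{[Compress]}\\ \boldsymbol w_{k,i}=\sum_{\ell=1}^Na_{\ell k}\boldsymbol q_{\ell,i}&\text{[Combine]}\end{cases} \tag{2}$$

where $\widehat{\nabla J}_k$ is a stochastic gradient and $\boldsymbol Q_k$ is a randomized compression operator.

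### 3.1. Compression operators

The input and the error of the $k$-th compressor are

$$\boldsymbol\delta_{k,i}\triangleq\boldsymbol\psi_{k,i}-\boldsymbol q_{k,i-1},\qquad\boldsymbol e_{k,i}\triangleq\boldsymbol Q_k(\boldsymbol\delta_{k,i})-\boldsymbol\delta_{k,i}. \tag{3}$$

**Assumption 5** (Randomized Compression Operators)**.** *There are constants $\omega_k\ge0$ such that, for every $x\in\mathbb{R}^M$,*

$$\mathbb{E}\,\boldsymbol Q_k(x)=x,\qquad\mathbb{E}\|\boldsymbol Q_k(x)-x\|^2\le\omega_k\|x\|^2. \tag{4}$$

*Each call to a compressor uses fresh, independent randomness.* □

Thus, given $(\boldsymbol q_{i-1},\boldsymbol\psi_i)$, the errors $\boldsymbol e_{k,i}$ have zero mean and are uncorrelated across agents. Independence across agents is tacit in [1], and the same authors spell it out in [3, Assumption 4]. Section 6 shows that the theorem of [1] would be false without it. We put $\Omega\triangleq\max_k\omega_k$.

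## 4. ACTC LEARNING DYNAMICS

The last assumption concerns the gradient noise, which may be correlated across agents.

**Assumption 6** (Gradient Noise)**.** *The noise $\boldsymbol n_{k,i}\triangleq\widehat{\nabla J}_k(\boldsymbol w_{k,i-1})-\nabla J_k(\boldsymbol w_{k,i-1})$ satisfies, for some constants $\beta_k$ and $\sigma_k$,*

$$\mathbb{E}[\boldsymbol n_{k,i}\mid\boldsymbol q_{i-1}]=0,\qquad\mathbb{E}\big[\|\boldsymbol n_{k,i}\|^2\mid\boldsymbol q_{i-1}\big]\le\beta_k^2\|\boldsymbol w_{k,i-1}-w^\star\|^2+\sigma_k^2. \tag{5}$$

□

Let

$$\sigma^2\triangleq\sum_{k=1}^N\pi_k\alpha_k^2\sigma_k^2,\qquad\rho_{\rm cen}\triangleq(1-\mu\zeta\nu)^2. \tag{6}$$

To state the result of [1], fix a Jordan decomposition

$$A^\top=V^{-1}\,\mathsf{diag}\{1,\Lambda+U\}\,V,\qquad V=[v_{\ell k}]. \tag{7}$$

The matrix $\Lambda+U$ consists of Jordan blocks $n=2,\dots,B$, of sizes $L_n$ and with eigenvalues $\lambda_n$. Its diagonal part is $\Lambda$ and its superdiagonal part is $U$. The following definitions, which presuppose $\lambda_2\neq0$, are those of [1], with $E$ written through two auxiliary matrices:

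$$\Delta\triangleq\|V^{-1}\|^2\max_{\ell\ge2,\;k\ge1}|v_{\ell k}|^2\omega_k,\qquad F\triangleq\frac{\Lambda\Lambda^*}{|\lambda_2|}+\frac{2\,U}{1-|\lambda_2|}, \tag{8}$$

$$H\triangleq F+16\zeta\Delta\,\mathbb{1}\mathbb{1}^\top,\qquad E\triangleq(1-\zeta)I_{N-1}+\zeta H, \tag{9}$$

$$\gamma(A)\triangleq\sum_{n=2}^Bb_n\left(\frac{a_n^{L_n+1}-1}{(a_n-1)^2}+\frac{L_n+1}{a_n-1}\right),\quad b_n\triangleq\frac{|\lambda_2|}{|\lambda_2|-|\lambda_n|^2},\quad a_n\triangleq\frac{2b_n}{1-|\lambda_2|}. \tag{10}$$

**Theorem 1** (ACTC Learning Behavior [1])**.** *Let Assumptions 1–6 hold, and let $16\,\zeta\Delta\gamma(A)<1$. Then $\rho(E)<1$. Take any $\epsilon>0$ with $\rho_{\rm net}\triangleq\rho(E)+\epsilon<1$. There is a constant $c_q>0$ such that, for sufficiently small $\mu$, all $k$, and all $i>0$,*

$$\begin{aligned}\mathbb{E}\|\boldsymbol w_{k,i}-w^\star\|^2\le{}&O(1)\rho_{\rm net}^i+O(1)\rho_{\rm cen}^i+O(\mu)\rho_{\rm cen}^{i/4}\\&+\mu\zeta\Big(\frac{\sigma^2}{2\nu}+c_q\,\Omega(1+\Omega)\Big)+O(\mu^{3/2}).\end{aligned} \tag{11}$$

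We will derive Theorem 1 from a stronger statement that does not involve the Jordan form. Let $P\triangleq A^\top\otimes I_M$, and let $\bar x\triangleq\sum_k\pi_kx_k$ denote the *centroid* of $x\in\mathbb{R}^{NM}$. For $\tau\in(|\lambda_2|^2,1)$, define the *increment energy*

$$\|x\|_\tau^2\triangleq\sum_{t\ge0}\tau^{-t-1}\|P^{t+1}x-P^tx\|^2=x^\top(S\otimes I_M)\,x, \tag{12}$$

where

$$S\triangleq\sum_{t\ge0}\tau^{-t-1}(A^{t+1}-A^t)(A^{t+1}-A^t)^\top. \tag{13}$$

The series converges because $A^{t+1}-A^t=(A-\pi\mathbb{1}^\top)^t(A-I_N)$. We write $s_k(\tau)$ for the $k$-th diagonal entry of $S$.

**Theorem 2** (Energy Form)**.** *Let Assumptions 1–6 hold, let $|\lambda_2|^2<\tau<\tau'<1$, and suppose that*

$$\zeta\,\omega_k\,s_k(\tau)\le1\quad\text{for all }k. \tag{14}$$

*Set $r\triangleq1-\zeta+\zeta\tau'$ and*

$$G\triangleq\sum_{k=1}^N\alpha_k^2\big(2\|\nabla J_k(w^\star)\|^2+\sigma_k^2\big),\quad K\triangleq\frac{1+\|S\|}{\tau'-\tau},\quad c\triangleq\frac G\nu\Big(1+\frac K{1-\tau'}\Big). \tag{15}$$

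*Then, for sufficiently small $\mu$, all $k$, and all $i\ge0$,*

$$\mathbb{E}\|\boldsymbol w_{k,i}-w^\star\|^2\le O(1)\rho_{\rm cen}^i+\mu\zeta\Big(\frac{\sigma^2}{2\nu}+c\,\Omega\Big)+O(\mu^{3/2}), \tag{16}$$

$$\mathbb{E}\|\boldsymbol w_{k,i}-\bar{\boldsymbol q}_i\|^2\le O(1)\,r^i+O(\mu^2). \tag{17}$$

— *Transient Phases*. Bound (16) shows that the first and third terms of (11) can be dropped. The fast phase, in which the agents become coordinated, is described separately by (17). Under the hypothesis of Theorem 1, we will see that (17) holds with $r=\rho_{\rm net}$.

— *Compression Loss*. The loss in (16) is linear in $\Omega$. Under the hypothesis of Theorem 1, we will see that $c$ can be chosen independently of $\zeta$ and of the $\omega_k$.

## 5. PROOFS

Recursion (2) is unaffected by a common translation of the states and the costs, so we take $w^\star=0$. With $\boldsymbol g_{k,i}\triangleq\alpha_k\widehat{\nabla J}_k(\boldsymbol w_{k,i-1})$, the recursion reads

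$$\boldsymbol\psi_i=P\boldsymbol q_{i-1}-\mu\boldsymbol g_i,\qquad\boldsymbol q_i=(1-\zeta)\boldsymbol q_{i-1}+\zeta\boldsymbol\psi_i+\zeta\boldsymbol e_i,\qquad\boldsymbol w_i=P\boldsymbol q_i. \tag{18}$$

### 5.1. The increment energy

**Lemma 1** (Energy Identity)**.** *For every $x\in\mathbb{R}^{NM}$,*

$$\|Px\|_\tau^2+\|Px-x\|^2=\tau\|x\|_\tau^2, \tag{19}$$

$$\|Px-\mathbb{1}\otimes\bar x\|^2\le\|x\|_\tau^2/(1-\tau). \tag{20}$$

*Proof.* For (19), multiply (12) by $\tau$ and split off the term $t=0$. For (20), use $P^tx\to\mathbb{1}\otimes\bar x$ to write $\mathbb{1}\otimes\bar x-Px=\sum_{t\ge1}(P^{t+1}x-P^tx)$. Then apply the Cauchy–Schwarz inequality, noting that $\sum_{t\ge1}\tau^{t+1}\le1/(1-\tau)$. ■

We track the centroid error and the disagreement,

$$m_i\triangleq\mathbb{E}\|\bar{\boldsymbol q}_i\|^2,\qquad d_i\triangleq\mathbb{E}\|\boldsymbol q_i\|_\tau^2.$$

By (20) and Minkowski's inequality, these two numbers control every agent:

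$$\mathbb{E}\|\boldsymbol w_{k,i}-\bar{\boldsymbol q}_i\|^2\le\frac{d_i}{1-\tau},\qquad\mathbb{E}\|\boldsymbol w_{k,i}\|^2\le\bigg(\sqrt{m_i}+\sqrt{\frac{d_i}{1-\tau}}\bigg)^2. \tag{21}$$

### 5.2. Two scalar recursions

**Lemma 2** (One-Step Bounds)**.** *Under the hypotheses of Theorem 2, there is a constant $C>0$ such that, for small $\mu$ and all $i>0$,*

$$\mathbb{E}\|\boldsymbol g_i\|^2\le G+C(m_{i-1}+d_{i-1}), \tag{22}$$

$$d_i\le r\,d_{i-1}+\mu^2\zeta K\,\mathbb{E}\|\boldsymbol g_i\|^2, \tag{23}$$

$$m_i\le(\rho_{\rm cen}+C\mu^{3/2})\,m_{i-1}+(2\zeta^2\Omega+C\mu^{1/2})\,d_{i-1}+\mu^2\zeta^2(\sigma^2+2\Omega G). \tag{24}$$

*In particular, all these moments are finite, by induction on $i$.*

*Proof.* — *Gradients*. Put $\eta\triangleq\sum_kp_k\eta_k$. Assumptions 1 and 4 give

$$-\eta I_M\le\nabla^2J-\sum_{\ell\ne k}p_\ell\nabla^2J_\ell=p_k\nabla^2J_k\le\eta I_M,$$

so each $\nabla J_k$ is Lipschitz. Together with (5), this gives

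$$\mathbb{E}\|\boldsymbol g_{k,i}\|^2\le\alpha_k^2\big(2\|\nabla J_k(0)\|^2+\sigma_k^2\big)+O(1)\,\mathbb{E}\|\boldsymbol w_{k,i-1}\|^2.$$

Summing over $k$ and using (21) proves (22).

— *Disagreement*. The compression errors are uncorrelated across agents, so (4) and (14) give

$$\zeta\,\mathbb{E}\|\boldsymbol e_i\|_\tau^2=\zeta\sum_ks_k(\tau)\,\mathbb{E}\|\boldsymbol e_{k,i}\|^2\le\mathbb{E}\|\boldsymbol\delta_i\|^2.$$

They also have zero mean given $(\boldsymbol q_{i-1},\boldsymbol\psi_i)$. Hence (18) and the convexity of $\|\cdot\|_\tau^2$ yield

$$d_i\le(1-\zeta)\,d_{i-1}+\zeta\,\mathbb{E}\big[\|\boldsymbol\psi_i\|_\tau^2+\|\boldsymbol\delta_i\|^2\big]. \tag{25}$$

Here $\boldsymbol\psi_i=P\boldsymbol q_{i-1}-\mu\boldsymbol g_i$ and $\boldsymbol\delta_i=(P\boldsymbol q_{i-1}-\boldsymbol q_{i-1})-\mu\boldsymbol g_i$. Apart from $\mu\boldsymbol g_i$, the bracket is exactly the left side of (19). Every seminorm satisfies

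$$\|x+y\|^2\le\frac{\|x\|^2}{u}+\frac{\|y\|^2}{1-u},\qquad0<u<1. \tag{26}$$

Apply this to both terms with $u=\tau/\tau'$, and then use (19). The bracket is at most $\tau'\|\boldsymbol q_{i-1}\|_\tau^2+\mu^2K\|\boldsymbol g_i\|^2$, which proves (23).

— *Centroid*. Since $A\pi=\pi$, the matrix $P$ preserves centroids. Therefore (18) gives

$$\bar{\boldsymbol q}_i=\big[\bar{\boldsymbol q}_{i-1}-\mu\zeta\nabla J(\bar{\boldsymbol q}_{i-1})-\mu\zeta\boldsymbol f_i\big]-\mu\zeta\sum_kp_k\boldsymbol n_{k,i}+\zeta\bar{\boldsymbol e}_i, \tag{27}$$

where $\boldsymbol f_i\triangleq\sum_kp_k\big[\nabla J_k(\boldsymbol w_{k,i-1})-\nabla J_k(\bar{\boldsymbol q}_{i-1})\big]$. The bracket is a function of $\boldsymbol q_{i-1}$. The second term is a function of $(\boldsymbol q_{i-1},\boldsymbol\psi_i)$ with zero mean given $\boldsymbol q_{i-1}$. The third has zero mean given $(\boldsymbol q_{i-1},\boldsymbol\psi_i)$. The three terms are thus orthogonal, and their mean squares add.

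For $\mu\zeta\eta\le1$, the map $w\mapsto w-\mu\zeta\nabla J(w)$ has a symmetric Jacobian with eigenvalues in $[0,1-\mu\zeta\nu]$. It is therefore $(1-\mu\zeta\nu)$-Lipschitz, and it fixes $0$. Also, $\mathbb{E}\|\boldsymbol f_i\|^2=O(d_{i-1})$ by (21). Minkowski's inequality bounds the mean square of the bracket by

$$\big(\sqrt{\rho_{\rm cen}m_{i-1}}+O(\mu)\sqrt{d_{i-1}}\big)^2\le\big(\rho_{\rm cen}+O(\mu^{3/2})\big)m_{i-1}+O(\mu^{1/2})\,d_{i-1},$$

where we used $2\mu\sqrt{md}\le\mu^{3/2}m+\mu^{1/2}d$. For the other two terms, Jensen's inequality with weights $\pi_k$ gives

$$\mathbb{E}\Big\|\sum_kp_k\boldsymbol n_{k,i}\Big\|^2\le\sigma^2+O(m_{i-1}+d_{i-1}),$$

$$\mathbb{E}\|\bar{\boldsymbol e}_i\|^2\le\Omega\,\mathbb{E}\|\boldsymbol\delta_i\|^2\le2\Omega\big(d_{i-1}+\mu^2\mathbb{E}\|\boldsymbol g_i\|^2\big).$$

The first line uses (5) and (21), and the second uses (4) and (19). Adding the three contributions and inserting (22) proves (24). ■

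### 5.3. Proof of Theorem 2

Take $\mu$ so small that $r\le\rho_{\rm cen}^2<1$. With $C$ from Lemma 2, define

$$z_i\triangleq m_i+\theta d_i,\qquad\theta\triangleq\frac{2\zeta^2\Omega+C\mu^{1/2}}{\rho_{\rm cen}-r}=\frac{2\zeta\Omega}{1-\tau'}+O(\mu^{1/2}).$$

Add $\theta$ times (23) to (24). By the choice of $\theta$, the coefficients of $d_{i-1}$ sum to $\rho_{\rm cen}\theta$. By (22) and $\theta=O(1)$, we have $\theta\,\mathbb{E}\|\boldsymbol g_i\|^2\le\theta G+O(z_{i-1})$. With $c$ as in (15), we obtain

$$z_i\le\hat\rho\,z_{i-1}+\mu^2\zeta^2(\sigma^2+2\nu c\,\Omega)+O(\mu^{5/2}),\qquad\hat\rho\triangleq\rho_{\rm cen}+C'\mu^{3/2}, \tag{28}$$

for some constant $C'>0$.

For small $\mu$, we have $1-\hat\rho=2\mu\zeta\nu\,(1+O(\mu^{1/2}))\ge\mu\zeta\nu$. If $i\le\mu^{-3/2}$, then $\hat\rho^{\,i}=\rho_{\rm cen}^i(1+O(\mu^{3/2}))^i=O(1)\rho_{\rm cen}^i$. Otherwise, $\hat\rho^{\,i}\le e^{-\zeta\nu/\sqrt\mu}=O(\mu^{3/2})$. Since $z_0=O(1)$, iterating (28) gives

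$$m_i\le z_i\le O(1)\rho_{\rm cen}^i+\mu\zeta\Big(\frac{\sigma^2}{2\nu}+c\,\Omega\Big)+O(\mu^{3/2}). \tag{29}$$

In particular, $m_i=O(1)$. Then (22) and (23) give $d_i\le(r+O(\mu^2))d_{i-1}+O(\mu^2)$. Hence $d_i=O(1)$, and so $\mathbb{E}\|\boldsymbol g_i\|^2=O(1)$. Iterating (23) now yields

$$d_i\le r^id_0+O(\mu^2), \tag{30}$$

and (17) follows from (21).

Finally, let $y_i\triangleq\rho_{\rm cen}^i+\mu$. By (29), $m_i=O(y_i)$. By (30) and $r\le\rho_{\rm cen}^2$, $d_i=O(y_i^2)$. Therefore (21) gives

$$\mathbb{E}\|\boldsymbol w_{k,i}\|^2\le m_i+O(y_i^{3/2})\le m_i+O(1)\rho_{\rm cen}^i+O(\mu^{3/2}),$$

and (16) follows from (29). ■

### 5.4. Proof of Theorem 1

It remains to compare the two conditions on $\zeta$. The matrix $F$ is nonnegative and upper triangular, with $\rho(F)=|\lambda_2|$. For $\tau>|\lambda_2|$, put

$$\phi(\tau)\triangleq\mathbb{1}^\top(\tau I-F)^{-1}\mathbb{1}=\sum_{t\ge0}\tau^{-t-1}\,\mathbb{1}^\top F^t\mathbb{1}.$$

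**Lemma 3** (Comparison)**.** *The following statements hold.*

*i) $\omega_ks_k(\tau)\le9\Delta\phi(\tau)$ for all $k$ and all $\tau\in(|\lambda_2|,1)$.*

*ii) $\phi(1)\le\gamma(A)$.*

*iii) For $\tau>|\lambda_2|$, we have $\rho(H)<\tau$ if and only if $16\zeta\Delta\phi(\tau)<1$.*

*Proof.* $i)$ Let $x_t\triangleq(\Lambda+U)^t[v_{2k},\dots,v_{Nk}]^\top$. By (7), the $k$-th column of $(A^{t+1}-A^t)^\top$ is $V^{-1}\mathrm{col}\{0,(\Lambda+U-I)x_t\}$. Its squared norm is at most $9\|V^{-1}\|^2\|x_t\|^2$, because $\|\Lambda+U-I\|\le3$.

Write $[x]$ for the vector of squared moduli of the entries of $x$. Applying (26) with $u=|\lambda_2|$ to each entry of $\Lambda x_t+Ux_t$ gives $[x_{t+1}]\preceq F[x_t]$. By (8), $\omega_k\|V^{-1}\|^2[x_0]\preceq\Delta\mathbb{1}$. Hence

$$\omega_k\|V^{-1}\|^2\|x_t\|^2\le\Delta\,\mathbb{1}^\top F^t\mathbb{1}.$$

Multiply by $9\tau^{-t-1}$ and sum over $t$.

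$ii)$ The $n$-th diagonal block of $I-F$ is $b_n^{-1}(I-a_nU_n)$, where $U_n$ is the nilpotent shift of size $L_n$ and $a_n>1$. The entries of its inverse sum to

$$b_n\sum_{j=0}^{L_n-1}(L_n-j)\,a_n^j=b_n\left(\frac{a_n^{L_n+1}-1}{(a_n-1)^2}-\frac{L_n+1}{a_n-1}\right),$$

which is less than the $n$-th term of (10).

$iii)$ The row vector $h^\top\triangleq\mathbb{1}^\top(\tau I-F)^{-1}$ is positive and satisfies $h^\top(\tau I-H)=(1-16\zeta\Delta\phi(\tau))\mathbb{1}^\top$. Being nonnegative, $H$ has a nonnegative eigenvector $y\ne0$ with eigenvalue $\rho(H)$ [15, Ch. 8]. Thus

$$(\tau-\rho(H))\,h^\top y=(1-16\zeta\Delta\phi(\tau))\,\mathbb{1}^\top y,$$

where both $h^\top y$ and $\mathbb{1}^\top y$ are positive. ■

Now assume $16\zeta\Delta\gamma(A)<1$. Parts $ii)$ and $iii)$ give $\rho(H)<1$. Since $\rho(H)$ is an eigenvalue of $H$, it follows that $\rho(E)=1-\zeta+\zeta\rho(H)<1$.

By $ii)$ and continuity, there is $\tau\in(|\lambda_2|,1)$, depending only on $A$, with $9\phi(\tau)\le16\gamma(A)$. By $i)$, this $\tau$ satisfies (14). Theorem 2 with $\tau'=(1+\tau)/2$ gives (16), with $c$ independent of $\zeta$ and of the $\omega_k$. This implies (11) for any positive $c_q\ge c$, and proves Theorem 1. ■

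The same lemma shows that the agents become coordinated at the rate $\rho_{\rm net}$. Take $\tau'=\rho(H)+\epsilon/\zeta<1$, so that $r=\rho_{\rm net}$, and take any $\tau\in(\rho(H),\tau')$. Since $0\preceq F\preceq H$, we have $\tau>\rho(H)\ge\rho(F)=|\lambda_2|$. Parts $iii)$ and $i)$ then give (14), so (17) holds with $r=\rho_{\rm net}$.

## 6. ILLUSTRATIVE EXAMPLE

Let $N\ge4$ be a power of two, and let $\sqrt N\,V$ be a Hadamard matrix with first row $\mathbb{1}^\top$ and second row $v^\top$. Take $\omega_k=\omega>0$ and

$$A=\frac1N\Big(\mathbb{1}\mathbb{1}^\top-\Big(1-\frac1N\Big)vv^\top\Big). \tag{31}$$

This matrix is positive and doubly stochastic, and $V$ diagonalizes it. Its eigenvalues are $1$, $\lambda_2=-(1-1/N)$, and $0$ with multiplicity $N-2$.

— *The Two Conditions*. Here $\Delta=\omega/N$, $\sum_nb_n=2(N-1)$, and $a_n\ge2N$. Each parenthesis in (10) equals $(a_n+3)/(a_n-1)\in(1,2)$. Therefore

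$$32\,\omega\,\frac{N-1}N<16\Delta\gamma(A)<64\,\omega, \tag{32}$$

whereas

$$s_k(\tau)=\frac1N\sum_{n=2}^N\frac{(1-\lambda_n)^2}{\tau-\lambda_n^2}\;\longrightarrow\;3\,\frac{N-1}N\quad\text{as }\tau\to1.$$

For this network and this $V$, Theorem 2 admits values of $\zeta\omega$ more than ten times as large as Theorem 1 does.

— *Independence Is Needed*. Take $N=256$, $\zeta=0.99$, and $\omega=1/64$, so that $16\zeta\Delta\gamma(A)<1$ by (32). Let $M=1$, $J_k(w)=w^2/2$, $\alpha_k=1$, and $\boldsymbol q_0=v$, with exact gradients. Suppose that at time $i$ all agents share one fresh, uniformly random sign $\boldsymbol\xi_i$ and use $\boldsymbol Q_k(x)=(1+\boldsymbol\xi_i/8)\,x$. Every assumption holds except independence across agents. The state remains a multiple of $v$, and

$$\boldsymbol q_i=\big(1-\kappa-\kappa\boldsymbol\xi_i/8\big)\boldsymbol q_{i-1},\qquad\kappa\triangleq\zeta\big(1-(1-\mu)\lambda_2\big).$$

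Each step multiplies the mean square by $(1-\kappa)^2+\kappa^2/64$, which exceeds $1$ when $\kappa>128/65$. For all small $\mu$, we have $\kappa>1.97>128/65$. Since $\boldsymbol w_i=\lambda_2\boldsymbol q_i$, the mean-square deviation of every agent diverges.

## 7. REFERENCES

[1] M. Carpentiero, V. Matta, and A. H. Sayed, "Adaptive diffusion with compressed communication," in *Proc. IEEE ICASSP*, 2022.

[2] M. Carpentiero, V. Matta, and A. H. Sayed, "Distributed adaptive learning under communication constraints," *IEEE Open J. Signal Process.*, 2024. arXiv:2112.02129.

[3] M. Carpentiero, V. Matta, and A. H. Sayed, "Compressed regression over adaptive networks," *IEEE Trans. Signal Inf. Process. Netw.*, 2024. Numbering as in arXiv:2304.03638.

[4] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, no. 4-5, pp. 311–801, 2014.

[5] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks — part I: Transient analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, pp. 3487–3517, 2015.

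[6] D. Alistarh, D. Grubic, J. Z. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *Proc. NIPS*, 2017.

[7] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019, pp. 3478–3487.

[8] R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, M. Antonini, and A. H. Sayed, "Quantization for decentralized learning under subspace constraints," arXiv:2209.07821, 2022.

[9] S. A. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[10] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229, 2026.

[11] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

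[12] R. E. Kalman and J. E. Bertram, "Control system analysis and design via the 'second method' of Lyapunov: II. Discrete-time systems," *J. Basic Eng.*, vol. 82, no. 2, pp. 394–400, 1960.

[13] Y.-H. Ni and X. Li, "Consensus seeking in multi-agent systems with multiplicative measurement noises," arXiv:1302.6685, 2013.

[14] T. Li, F. Wu, and J.-F. Zhang, "Multi-agent consensus with relative-state-dependent measurement noises," arXiv:1306.5044, 2013.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
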